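# On the Time Needed to Learn Small Depth Circuits with Modular Gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the exponent of distribution-free learning for constant depth circuits over parity gates, at every depth and every polynomial size $n^\gamma$, $\gamma\ge1$. The upper bound is unconditional. The matching lower bound assumes that the known attacks on learning parity with noise (LPN) have the optimal exponent. Let $F_0=0$, $F_1=1$, $F_2=1,\ldots$ be the Fibonacci numbers, and for $d\ge2$ put
$$\alpha=\min\left\{1,\ \frac{\gamma(F_d-1)+F_{d-1}}{F_{d+1}}\right\}.$$
For depth $d$ circuits with $n^\gamma$ AND and OR gates over any number of parities we prove the following.

1. They are exactly learnable from equivalence queries, and hence PAC learnable, in time $2^{\tilde O(n^\alpha)}$. At linear size the exponents are $\frac12,\frac23,\frac45,\frac78,\frac{12}{13},\ldots$. From depth three on, this improves the best bounds we know of even for circuits without parity gates.
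2. Under the LPN assumption they are not PAC learnable in time $2^{n^{\alpha-\epsilon}}$ for any $\epsilon>0$, whatever hypotheses are used.
3. Matching bounds also hold when the parities are replaced by polynomials of any constant degree.

For polynomial size circuits with $mod_p$ gates at arbitrary places, $p$ a fixed prime, we prove the following.

1. At any constant depth, circuits with $O(n)$ AND and OR gates are exactly learnable in time $2^{n^{1-c}}$, for a constant $c>0$.
2. At depth three, all circuits are PAC learnable in time $2^{(1-c)n}$, for a constant $c>0$.

**Keywords:** Small depth circuits. Modular gates. Equivalence queries. Decision lists. Learning parity with noise.

## 1 Introduction

Bergadano, Bshouty, Tamon and Varricchio [BBTV96] studied which branching programs and which small depth circuits with modular gates can be learned. Most of their algorithms use membership queries. The exception handles width two branching programs with a constant number of sinks. It writes the program as a decision list of low degree polynomials and learns the list by the closure method of [HSW90]. We show that, under an LPN assumption, this approach attains the optimal exponent for all constant depth circuits over parities.

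For depth two circuits, subexponential algorithms are classical. Polynomial size DNF formulae were learned in time $2^{\tilde O(\sqrt n)}$ by Bshouty [B96] and in time $2^{\tilde O(n^{1/3})}$ by Klivans and Servedio [KS04]. Sparse polynomials over $GF(2)$ are learnable in time $2^{\tilde O(\sqrt n)}$ [HS07].

For larger depth $d$ and a linear number of gates, Bun, Kothari and Thaler [BKT19] obtained the exponent $1-2^{-d}$, even for agnostic learning. For noiseless learning, applying their approximating polynomials below the output gate gives $1-2^{1-d}$. We obtain $1-1/F_{d+1}$, which is smaller for every $d\ge3$, and we allow an unlimited layer of parities at the bottom.

Such a layer is a known obstacle. Circuits over parities have been proposed as weak pseudorandom functions [ABGKR14, BCGIKS21]. The closest learning result we know of is due to Kabanets *et al.* [KKLMO20], who PAC learn subquadratic De Morgan formulae over parities in time $2^{O(n/\log n)}$. Our exponents are as follows.

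| Depth $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Exponent for $n^\gamma$ gates | $1/2$ | $(\gamma+1)/3$ | $(2\gamma+2)/5$ | $(4\gamma+3)/8$ | $(7\gamma+5)/13$ |
| It is below 1 when | always | $\gamma<2$ | $\gamma<3/2$ | $\gamma<5/4$ | $\gamma<8/7$ |

The upper bound combines two ideas from circuit and proof complexity.

The first is to multiply by a polynomial that vanishes wherever Razborov's approximation [R87] is wrong. This goes back to the certifying polynomials of Kopparty and Srinivasan [KoS12]. Dimension counts closely related to ours produce such multipliers in the recent work of Braun [Br26] and Pang [P26] on resolution over parities and polynomials. For learning we need the multiplier to survive on an arbitrary set of inputs, and we prove that version.

The second is to remove wide gates by greedy restrictions, as in [CR96, B96]. The Fibonacci numbers appear when the costs of certifying the two values of a gate are tracked separately.

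The lower bound uses layers of random gates in the manner of Ajtai and Ben-Or [AB84]. It is tuned to obey the same recurrence.

At depth three and arbitrary polynomial size, Chen, Fatehpuria, Patel and Servedio [CFPS26] recently achieved time $2^{(1-c)n}$ for AND and OR gates, improving on [ST17]. We extend such a bound to circuits with $mod_p$ gates. Our extension is for PAC learning, whereas their theorem holds in the stronger mistake bound model.

The lower bound is conditional, needs the parity layer, and does not cover membership queries. When modular gates occur between the layers, our upper and lower exponents do not meet in general.

Section 2 contains definitions, and section 3 gives the learning algorithm. Sections 4 and 5 prove the matching upper and lower bounds. Section 6 treats modular gates at arbitrary places and width two branching programs.

## 2 Preliminaries

Throughout, $p$ is a fixed prime. Polynomials are over $GF(p)$ and are viewed as functions on $\{0,1\}^n$. The parameters $d\ge2$, $e\ge1$, $\gamma\ge1$ and $\Delta\ge1$ are constants, hidden constants may depend on them, and $n$ is sufficiently large. We write $\binom n{\le r}=\sum_{i\le r}\binom ni$. The vector of values at $x$ of all multilinear monomials of degree at most $r$ is $\Phi_r(x)$.

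### 2.1 Circuits over polynomials

The class $\mathcal C(d,s,e)$ consists of the depth $d$ circuits with at most $s$ AND and OR gates of unbounded fan-in. Negations are free. The inputs are any number of $\{0,1\}$-valued polynomials of degree at most $e$, and they count toward neither size nor depth. Parities are the case $p=2$, $e=1$, and $mod_p$ gates are covered by $e=p-1$.

We assume $n\le s\le n^{O(1)}$ and put
$$G=F_d+eF_{d-1},\qquad W=\left(s^{F_d-1}n^{eF_{d-1}}\right)^{1/G},\qquad \lambda=\frac sW,\qquad \mu=\frac nW .$$
Define $R_j=\lambda^{F_{j+1}}\mu^{eF_j}$. Then
$$R_0=\lambda,\qquad R_1=\lambda\mu^e,\qquad R_{j+1}=R_jR_{j-1},\qquad R_{d-1}=s. \tag{1}$$
Note that $\sqrt n\le W\le s^{1-1/G}$. For $s=\lfloor n^\gamma\rfloor$ we have $\min\{n,W\}=\Theta(n^\alpha)$, where
$$\alpha=\alpha(d,\gamma,e)=\min\left\{1,\ \frac{\gamma(F_d-1)+eF_{d-1}}{F_d+eF_{d-1}}\right\}.$$

### 2.2 Certificates and decision lists

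For $X\subseteq\{0,1\}^n$ and a polynomial $q$, let $X[q]=\{x\in X:q(x)\ne0\}$. Passing from $X$ to $X[q]$ is called *restricting by* $q$. Successive restrictions amount to one restriction by the product.

**Definition 1** A *certificate* for a Boolean function $f$ on $X$ at a point $x$ is a polynomial $q$ such that $x\in X[q]$ and $f$ is constant on $X[q]$. The *list degree* of $f$ is the least $D$ such that, on every nonempty $X$, $f$ has a certificate of degree at most $D$ at some point.

A certificate remains valid on any subset of $X$ that contains $x$. Repeatedly removing the sets $X[q]$ writes a function of list degree $D$ as a decision list with tests $q\neq0$ of degree at most $D$.

### 2.3 Hilbert functions

Let $h_X(r)$ be the dimension of the space of functions on $X$ given by polynomials of degree at most $r$. It equals the rank of $\{\Phi_r(x):x\in X\}$, so it is monotone and subadditive in $X$. The next fact is standard; see [NW15] for the method.

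**Fact 1** *The ratio $h_X(r)/\binom n{\le r}$ is nonincreasing in $r$.*

**Proof** Order the multilinear monomials by degree and then lexicographically. Call a monomial standard if on $X$ it is not a linear combination of smaller ones. Then $h_X(r)$ counts the standard monomials of degree at most $r$.

A multiple of a nonstandard monomial is nonstandard, as one sees by multiplying the relation by the extra variables. By double counting, the fraction $a_i$ of degree $i$ monomials that are standard is therefore nonincreasing in $i$. The ratio in question is the average of $a_0,\ldots,a_r$ with weights $\binom ni$. ∎

### 2.4 Learning models and the LPN assumption

An equivalence query proposes a hypothesis and receives either confirmation or a counterexample. An exact learner must find the target. A PAC learner receives labeled examples from an unknown distribution and must, with probability $1-\delta$, output a hypothesis of error at most $\varepsilon$. In both models a time $T$ learner must output a hypothesis that can be evaluated in time $T$. Exact learning from equivalence queries implies PAC learning with polynomial overhead [Ang88].

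An LPN oracle of dimension $k$ and noise rate $\eta$ holds a uniform secret $v\in GF(2)^k$. Each call returns $(a,a\cdot v+u)$, where $a$ is uniform and the independent bit $u$ is 1 with probability $\eta$.

**Assumption 1** *For all constants $0<\beta<1$ and $\epsilon>0$, no randomized algorithm running in time $2^{k^{1-\beta-\epsilon}}$ distinguishes the LPN oracle of noise rate $k^{-\beta}$ from a source of uniform strings, with advantage $1/k^2$ for all large $k$.*

This is the low noise regime used in cryptography since [Ale03]. The best known attacks take time $2^{\Theta(k^{1-\beta})}$; see [EKM17].

## 3 Learning functions of small list degree

In this section we give the closure algorithm of [HSW90], applied to monomials as in [BBTV96]. We include the proof because section 6 uses its details.

**Lemma 3.1** *Functions of list degree at most $D$ are exactly learnable from equivalence queries in time polynomial in $n$ and $N=\binom n{\le D}$.*

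**Proof** Let $f$ be the target, $\Phi=\Phi_D$ and $b_i=i\bmod2$. Starting from $X_0=\{0,1\}^n$, define
$$A_i=\operatorname{span}\{\Phi(x):x\in X_{i-1},\ f(x)\ne b_i\},\qquad X_i=\{x\in X_{i-1}:\Phi(x)\in A_i\}.$$
We claim that
$$\text{every certificate on }X_i\text{ of degree at most }D\text{ vanishes on }X_{i+2}. \tag{2}$$
Suppose $f=b$ on $X_i[q]$, and take $j\in\{i+1,i+2\}$ with $b_j=b$. As a linear functional of $\Phi$, $q$ vanishes on the generators of $A_j$. Hence it vanishes on $X_j\supseteq X_{i+2}$.

By (2), the rank of $\Phi(X_i)$ drops every two steps while $X_i$ is nonempty. So $X_{2N}=\emptyset$.

The learner keeps subspaces $B_i\subseteq A_i$ for $1\le i\le2N$, all initially zero. On input $x$ its hypothesis outputs $b_i$ for the least $i$ with $\Phi(x)\notin B_i$. Such an $i$ exists because $X_{2N}$ is empty.

If $x$ is a counterexample with this index $i$, then $x\in X_{i-1}$ and $f(x)\ne b_i$. Thus $\Phi(x)\in A_i$, and the learner adds it to $B_i$. This raises the dimension of $B_i$. The number of counterexamples is therefore at most $N$ times the number of nonempty sets $X_i$, which is at most $2N^2$. ∎

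## 4 Small depth circuits over parities

In this section we prove the main upper bound.

**Theorem 4.1** *Every function in $\mathcal C(d,s,e)$ has list degree $O(W\log n)$. Hence $\mathcal C(d,n^\gamma,e)$ is exactly learnable from equivalence queries in time $2^{O(n^\alpha\log^2n)}$.*

### 4.1 Conjunctions of polynomial equations

By a *zero set of degree $e$* we mean the set of common zeros of any number of polynomials of degree at most $e$. The first lemma is Razborov's approximation, with the error measured by the Hilbert function. In this lemma $e$ need not be constant.

**Lemma 4.1** *Let $V$ be a zero set of degree $e$, let $e\le r\le n$, and put $\rho=\binom n{\le r-e}/\binom n{\le r}$. For every $X$ and $t$ there is a $\{0,1\}$-valued polynomial $\pi$ of degree at most $(p-1)et$ such that $Z=\{x\in X:\pi(x)\ne1_V(x)\}$ satisfies*
$$h_Z(r)\le(1-\rho/2)^t\,h_X(r).$$

**Proof** Let $I$ be the linear span of the polynomials defining $V$, and let $Z_0=X\setminus V$.

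Given $Z_i\subseteq Z_0$, choose a set $B\subseteq Z_i$ of $h_{Z_i}(r-e)$ points whose vectors $\Phi_{r-e}$ are independent. A uniformly random element of $I$ is nonzero at any given point of $B$ with probability $1-1/p\ge1/2$. Fix $\ell_i\in I$ that is nonzero on at least half of $B$, and let
$$Z_{i+1}=\{x\in Z_i:\ell_i(x)=0\}.$$

A polynomial $u$ of degree at most $r-e$ can take arbitrary values on $B$. So the products $\ell_iu$ span a space of functions on $Z_i$ of dimension at least $|B|/2$. They have degree at most $r$ and vanish on $Z_{i+1}$. Using Fact 1,
$$h_{Z_{i+1}}(r)\le h_{Z_i}(r)-\tfrac12h_{Z_i}(r-e)\le(1-\rho/2)\,h_{Z_i}(r).$$
The polynomial $\pi=\prod_{i<t}(1-\ell_i^{p-1})$ differs from $1_V$ on $X$ exactly at the points of $Z_t$. ∎

Since $\binom ni=\frac{n-i+1}i\binom n{i-1}$, we have $\binom n{\le i}\le\frac{n+1}i\binom n{\le i-1}$. Consequently
$$\rho\ge\left(\frac r{4n}\right)^e\qquad\text{for }2e\le r\le n. \tag{3}$$

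**Lemma 4.2** *Let $V_1,\ldots,V_s$ be zero sets of constant degree $e$, let $X$ be nonempty, and let $r\ge2e$. There is a polynomial $g$ of degree at most $r$ such that $X[g]\ne\emptyset$ and each $1_{V_i}$ agrees on $X[g]$ with a polynomial of degree $O((n/r)^e\log 2s)$.*

**Proof** If $r\ge n$, let $g$ be the indicator of one point of $X$. Otherwise apply Lemma 4.1 to each $V_i$ with $t=\lceil2\ln(2s)/\rho\rceil$. The union $Z$ of the error sets satisfies $h_Z(r)\le h_X(r)/2<h_X(r)$. So some $g$ of degree at most $r$ vanishes on $Z$ but not on all of $X$. The degree bound follows from (3). ∎

### 4.2 The Fibonacci recurrence

**Proof of Theorem 4.1** List degree never exceeds $n$, so assume $W\le n$. Then $\lambda,\mu\ge1$. Let $L=\ln(2s)$.

We first normalize the circuit. Replace OR gates by AND gates and negations. Then, working upward, replace every unnegated gate that feeds an AND gate by its own list of inputs. Each gate now has the form
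$$z=1_{V_z}\wedge\bigwedge_{y\in In(z)}\neg y,$$
where $V_z$ is a zero set of degree $e$ and $In(z)$ is a set of gates.

The *height* of $z$ is 1 if $In(z)$ is empty. Otherwise it is one more than the largest height in $In(z)$. There are at most $s$ gates, all heights are at most $d$, and the target is the output gate or its negation.

Fix a nonempty $X$. We shrink it by restrictions, always keeping the current set $Y$ nonempty.

*Stage 1.* Apply Lemma 4.2 to all the sets $V_z$, with $r=\lceil WL\rceil$. After a restriction of degree $O(WL)$, each $1_{V_z}$ agrees on $Y$ with a polynomial $\pi_z$ of degree at most $H_1$, where $e\le H_1=O(\mu^e)$.

Put $H_0=e$, and for $j\ge2$ put
$$t_j=\lceil\lambda H_{j-1}\rceil,\qquad H_j=H_1+t_jH_{j-2}.$$
The sequence $H_j$ is nondecreasing, and $\lambda H_j=O(\lambda H_{j-1}\cdot\lambda H_{j-2})$. By (1) we get $\lambda H_j=O(R_j)$. In particular
$$H_{d-1}=O(s/\lambda)=O(W).$$

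Call a gate of height $j$ *settled* if it has a certificate of degree at most $H_j$ at every point of $Y$ where its value is 1. Further restrictions preserve this property. After stage 1 all gates of height 1 are settled.

The value 0 is cheaper to certify:

> $(*)$ If $z$ has height $j$ and all gates in $In(z)$ are settled, then $z$ has a certificate of degree at most $H_{j-1}$ at every point of $Y$ where its value is 0.

Indeed, at such a point either a polynomial defining $V_z$ is nonzero, or some $y\in In(z)$ equals 1. That polynomial, or the certificate for $y$, is a certificate for $z$.

*Stage $j$, for $2\le j\le d-1$.* Suppose that all gates of height below $j$ are settled. Call a gate $z$ of height $j$ *wide* if no gate of $In(z)$ is identically 1 on $Y$ and more than $t_j$ of them are nonconstant on $Y$. A restriction never creates a wide gate.

As long as wide gates exist, averaging gives a nonconstant gate $y$ that feeds at least a $t_j/s$ fraction of them. Choose a point of $Y$ where $y=1$, and restrict by the certificate for $y$ at that point. This costs degree at most $H_{j-1}$. Now $y$ is identically 1, so the gates it feeds are no longer wide.

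After $\lceil sL/t_j\rceil$ such steps, at most $s\exp(-L)<1$ wide gates remain. The total degree spent is at most
$$\left(\frac{sL}{t_j}+1\right)H_{j-1}\le WL+H_{j-1}=O(WL).$$

Now let $z$ have height $j$, and let $z(x)=1$ with $x\in Y$. Every gate of $In(z)$ is 0 at $x$. Since $z$ is not wide, all but at most $t_j$ of these gates are identically 0 on $Y$. By $(*)$, each of the others has a certificate at $x$ of degree at most $H_{j-2}$. The product of these certificates with $\pi_z$ is a certificate for $z$ of degree at most $H_j$. Hence $z$ is settled.

*The output gate.* After stage $d-1$, all gates feeding the output gate are settled. If the output gate is identically 1 on $Y$, we stop. Otherwise, by $(*)$, one more restriction of degree at most $H_{d-1}$ makes it identically 0.

The product of all the restricting polynomials is a certificate for the target on $X$, and its degree is $O(WL)$. The learning bound follows from Lemma 3.1. ∎

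## 5 A matching lower bound

In this section $p=2$. We prove that the exponent in Theorem 4.1 cannot be lowered.

**Theorem 5.1** *Under Assumption 1, for every $\epsilon>0$ the class $\mathcal C(d,n^\gamma,e)$ is not PAC learnable in time $2^{n^{\alpha-\epsilon}}$, even with error and failure probability $1/10$.*

The proof needs a small circuit that recovers a bit from many noisy copies of it. We build this circuit one layer at a time. Let $m=\lfloor s/d\rfloor$ and $\Lambda=\log_2(s+1)$. Among the Boolean vectors of any fixed length up to $s$, at most $2^{\sigma\Lambda}$ have at most $\sigma$ ones.

**Lemma 5.1** *Let $P,Q$ be sets of inputs with $|P|\le2^{m/10}$, and let $0<a\le1/(16\Lambda)$ and $E\ge1$. Suppose a list of Boolean functions, called wires, has the following properties.*

1. *At each point of $P$, at most a fraction $a$ of the wires equal 1.*
2. *At each point of $Q$, at least half of the wires equal 1.*
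3. *The vector of wire values takes at most $2^E$ different values on $Q$.*

*Then there are $m$ NOR gates over the wires such that at least $m/2$ of them equal 1 at each point of $P$, and at most $48aE$ of them equal 1 at each point of $Q$.*

**Proof** Let $t=\lfloor1/(4a)\rfloor$, so that $t\ge1/(8a)\ge2\Lambda$. Give each gate $t$ independent, uniformly random wires.

At a point of $P$, a gate equals 1 with probability at least $3/4$. By Hoeffding's inequality, the requirement fails somewhere on $P$ with probability at most $2^{m/10}\exp(-m/8)<1/2$.

At a point of $Q$, a gate equals 1 with probability at most $2^{-t}$. Let $v$ be the least integer greater than $48aE$. The probability that at least $v$ gates equal 1 is at most
$$m^v2^{-tv}\le2^{-tv/2}\le2^{-3E}.$$
A union bound over the $2^E$ vectors of wire values gives at most $1/4$. So some choice of the gates meets both requirements. ∎

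**Lemma 5.2** *Suppose $W\le n$, and let $w=W/\Lambda^2$. Let $B_0$ and $B_1$ be the Hamming balls of radius $w$ around $0^n$ and $1^n$. Some circuit in $\mathcal C(d,s,e)$ equals 0 on $B_0$ and 1 on $B_1$.*

**Proof** Put $\sigma_j=s/(R_j\Lambda^2)$. This sequence is nonincreasing, and by (1),
$$\sigma_0=w,\qquad\sigma_1=\frac w{\mu^e},\qquad\sigma_{j+1}=\frac{\Lambda^2\sigma_j\sigma_{j-1}}s,\qquad\sigma_{d-1}<1.$$
We construct layers $1,\ldots,d-1$ of $m$ NOR gates each. Layer $j$ will have at most $\sigma_j$ ones on $B_{j\bmod2}$ and at least $m/2$ ones on the other ball. Regard the input as layer 0, which has at most $\sigma_0$ ones on $B_0$. Each ball has at most $2^{w\Lambda}\le2^{m/10}$ points.

For layer 1, take as wires the $n^e$ products $x_{i_1}\cdots x_{i_e}$. On $B_0$ the fraction of ones is at most $(w/n)^e\le\mu^{-e}\Lambda^{-2}$. On $B_1$ it is at least $(1-w/n)^e\ge1/2$. Apply Lemma 5.1 with $P=B_0$, $Q=B_1$, $a=\mu^{-e}\Lambda^{-2}$ and $E=w\Lambda$. The number of ones on $B_1$ is at most $48\sigma_1/\Lambda\le\sigma_1$.

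For layer $j+1$, where $1\le j\le d-2$, take layer $j$ as the wires. Let $P=B_{j\bmod2}$, let $Q$ be the other ball, and put
$$a=\sigma_j/m\le2d/\Lambda^2\le1/(16\Lambda).$$
Layer $j$ is a function of layer $j-1$, which has at most $\sigma_{j-1}$ ones on $Q$. So we may take $E=\sigma_{j-1}\Lambda$. This is at least 1, because $s/R_{j-1}\ge R_{d-2}\ge\lambda\ge s^{1/G}$. By Lemma 5.1, the number of ones of the new layer on $Q$ is at most
$$\frac{48\Lambda\,\sigma_j\sigma_{j-1}}m\le\frac{96d}{\Lambda}\,\sigma_{j+1}\le\sigma_{j+1}.$$

Layer $d-1$ is all zero on one ball and contains a 1 at every point of the other. Its OR, negated if necessary, is the required circuit. It has $(d-1)m+1\le s$ gates. ∎

A nonzero multilinear polynomial of degree at most $w$ cannot vanish on a Hamming ball of radius $w$. The circuit of Lemma 5.2 therefore has list degree greater than $W/\Lambda^2$. Thus, for $W\le n$, the degree bound of Theorem 4.1 is unconditionally tight up to a factor $O(\log^3n)$.

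**Proof of Theorem 5.1** By decreasing $\gamma$ if necessary, we may assume that the fraction in the definition of $\alpha$ is at most 1. We may also assume $\epsilon<\alpha$. Suppose that a learner runs in time $T=2^{n^{\alpha-\epsilon}}$.

Let $n=2k$, and let $C$ be the circuit of Lemma 5.2 on $k$ variables with $s=\lfloor k^\gamma\rfloor$. Its radius is $w=\Theta(k^\alpha/\log^2k)$. Put $\beta=1-\alpha+\epsilon/2$ and $\eta=k^{-\beta}$. Then $\eta k=k^{\alpha-\epsilon/2}\le w/2$.

For a $k\times k$ matrix $S$ over $GF(2)$, define
$$f_S(a,z)=C(z+Sa).$$
A linear substitution does not increase degrees, so $f_S\in\mathcal C(d,n^\gamma,e)$.

Consider a source of pairs $(a,z)$ that is of one of two kinds. The first kind returns uniform pairs. The second holds a uniform $S$ and returns $(a,Sa+u)$, where $a$ is uniform and the bits of $u$ are independent with mean $\eta$.

To make an example, draw $(a,z)$ from the source and a uniform bit $b$, and attach the label $b$ to $(a,z+b\cdot1^k)$. Run the learner on such examples. Accept if its hypothesis predicts the label of one fresh example. If a time bound is exceeded, use the prediction 0.

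For a source of the first kind, the fresh label is independent of everything the hypothesis sees. We accept with probability $1/2$.

For a source of the second kind, the label equals the value of $f_S$ unless $u$ has more than $w$ ones. By the Chernoff bound, some example is mislabeled with probability at most $(T+1)\exp(-\eta k/3)=o(1)$. We therefore accept with probability at least $0.81-o(1)$. The advantage is at least $1/4$.

Finally use a hybrid argument over the $k$ coordinates of $z$. Place the given oracle at a random coordinate, simulate the earlier coordinates with fresh secrets, and fill the later ones with uniform bits. This distinguishes LPN with advantage at least $1/(4k)$, in time
$$poly(k)\cdot T\le2^{k^{1-\beta-\epsilon/4}}.$$
This contradicts Assumption 1. ∎

## 6 Modular gates at every level and branching programs

In this section modular gates may occur anywhere. The following form of circuit is convenient.

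**Definition 2** A *$\Delta$-level list of degree $e$* has gates on levels $1,\ldots,\Delta$. Each gate is the indicator of a zero set of degree $e$ in the inputs and the gates of lower levels. The output is a decision list with tests $q\ne0$, where each $q$ has degree at most $e$ in the inputs and all the gates, and the last test is the constant 1. The size is the number of gates and tests.

A depth $d$ circuit of AND, OR, NOT and Boolean $mod_p$ gates is a $(d-1)$-level list of degree $e=(p-1)^d$. To see this, replace OR gates by AND gates and negations, and write each $mod_p$ gate as a polynomial of degree $p-1$ in its inputs. The output gate becomes the decision list.

### 6.1 Circuits with few AND and OR gates

**Theorem 6.1** *Polynomial size $\Delta$-level lists of degree $e$ with at most $m-n$ gates below level $\Delta$ are exactly learnable from equivalence queries in time $2^{O(U\log^2n)}$, where $U=m^{1-(e+1)^{-\Delta}}$.*

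**Proof** Let $s\ge n$ bound the size. Put $L=\ln(2s)$, $\nu=m/U$ and $K_j=\nu^{(e+1)^j-1}$. Then $K_0=1$ and $K_\Delta=U$.

Fix a nonempty $X$. We show by induction on $j$ that a restriction of degree $O(UL)$ leaves a nonempty set $Y$ on which every gate of level at most $j$ agrees with a polynomial in $x$ of degree $O(K_j)$.

For the step to level $j$, let $y(x)\in\{0,1\}^m$ list the inputs and the gates below level $j$, padded with zeros. Apply Lemma 4.2 to the set $y(Y)$ and the gates of level $j$, with $r=\lceil2eUL/K_{j-1}\rceil$. Then substitute the polynomials of degree $O(K_{j-1})$ for the coordinates of $y$.

The restricting polynomial has degree $O(rK_{j-1})=O(UL)$ in $x$. The gates of level $j$ get degree
$$O\big((m/r)^eL\,K_{j-1}\big)=O\big(\nu^eK_{j-1}^{e+1}\big)=O(K_j).$$

At the end every test has degree $O(U)$ on $Y$. Restricting by the first test that is not identically zero on $Y$ makes the output constant. So the list degree is $O(UL)$, and Lemma 3.1 applies. ∎

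**Corollary 6.1** *Polynomial size depth $d$ circuits with $mod_p$ gates and $O(n)$ AND and OR gates are exactly learnable from equivalence queries in time $2^{n^{1-c}}$, for some $c=c(d,p)>0$. For $p=2$ the time is $2^{\tilde O(n^{1-2^{1-d}})}$.*

The case of one level already removes the restriction on sinks in [BBTV96], at the price of subexponential time.

**Corollary 6.2** *Polynomial size width two branching programs with any number of sinks are exactly learnable from equivalence queries in time $2^{\tilde O(\sqrt n)}$.*

**Proof** Name the non-sink nodes of each level 0 and 1. Let $q_t(x)$ be the node reached at level $t$, where edges into sinks are redirected arbitrarily. Over $GF(2)$ we have $q_{t+1}=a_t+b_tq_t$, with $a_t$ and $b_t$ affine in $x$. The indicator that the original edge out of $q_t$ enters a sink with a given label has the same form.

On expanding, each such indicator is a sum of $O(t)$ products of affine forms. Each product is the indicator of a zero set of degree 1. Testing the indicators in order of $t$ gives a 1-level list of degree 1. Apply Theorem 6.1 with $m=n$. ∎

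### 6.2 Depth three circuits of any polynomial size

By Theorem 5.1, time $2^{n^{1-\epsilon}}$ should not be expected for two levels and arbitrary polynomial size. One can still save a constant factor in the exponent.

**Theorem 6.2** *There is a constant $c=c(\gamma,e,p)>0$ such that 2-level lists of degree $e$ and size $s\le n^\gamma$ are PAC learnable in time $O(2^{(1-c)n}/(\varepsilon\delta))$. In particular, such a bound holds for polynomial size depth three circuits of AND, OR and $mod_p$ gates.*

**Proof** Let $k=\lfloor n/10\rfloor$. We first fix the last $n-k$ variables and bound the number of mistakes made by the algorithm of Lemma 3.1 on the resulting subcube. Let $r=\lfloor(1/2-\kappa)k\rfloor$ and $D=\lfloor(1/2-\kappa/2)k\rfloor$, for a small constant $\kappa>0$.

*Approximating the gates.* Let $X$ be a subset of the subcube. Use Lemma 4.1 to approximate each gate so that its error set has Hilbert function at most $h_X(r)/(2s)$ at $r$.

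By (3), the gates of level 1 need degree $O(\log n)$, with a constant independent of $\kappa$. Substitute these polynomials into the equations of level 2. Those equations then have degree at most $E=O(\log n)$, again independently of $\kappa$.

We have $\binom k{\le r}\le\binom kr/\kappa$, and $\binom k{i-1}/\binom ki\ge1-8\kappa$ for $r-E<i\le r$. So at level 2 the ratio in Lemma 4.1 satisfies
$$\rho\ge\kappa(1-8\kappa)^E\ge\kappa n^{-1/2},$$
once $\kappa$ is small enough. Thus there is a set $Z\subseteq X$ with $h_Z(r)\le h_X(r)/2$ such that, on $X\setminus Z$, all tests agree with polynomials of degree $O(\sqrt n\log^2n)\le D-r$.

*Counting mistakes.* Take $X=X_i$ from the proof of Lemma 3.1. Let $O$ be the union of the sets $X[g]$ over all $g$ of degree at most $r$ that vanish on $Z$. For $x\in X\setminus O$, the vector $\Phi_r(x)$ lies in the span of $\Phi_r(Z)$. So $h_{X\setminus O}(r)\le h_X(r)/2$.

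Let $j\ge i$ with $X_j\cap O\neq\emptyset$. Let $q$ be the polynomial of the first test that is not identically zero on $X_j\cap O$. For each $g$ as above, the target is constant on $X_j[gq]$. By (2), $q$ vanishes on $X_{j+2}\cap O$.

There are at most $s$ tests, so $X_{i+2s}$ is disjoint from $O$. Hence $h_{X_i}(r)$ at least halves every $2s$ steps, and at most $2s(k+1)$ of the sets $X_i$ are nonempty. The number of mistakes on the subcube is at most
$$2s(k+1)\binom k{\le D}\le poly(n)\,2^k\exp(-\kappa^2k/2).$$
Running one copy of the algorithm for each subcube gives a total mistake bound $M\le2^{(1-c')n}$, for a constant $c'>0$.

*The PAC learner.* Put $T=\lceil M/(\varepsilon\delta)\rceil$ and choose $\tau$ uniformly from $\{0,\ldots,T-1\}$. Draw $\tau$ examples. The hypothesis that the combined algorithm holds after processing them has expected error at most $M/T\le\varepsilon\delta$. By Markov's inequality, its error exceeds $\varepsilon$ with probability at most $\delta$.

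We represent this hypothesis by the stored examples. To evaluate it at $x$, scan the examples and replay only the copy responsible for the subcube of $x$. Keep the truth table of that copy's hypothesis, and recompute it only after a mistake. There are at most $poly(n)2^k$ mistakes, and each recomputation takes time $poly(n)2^{3k}$.

Training and evaluation therefore both take time $poly(n)(T+2^{4k})$. The theorem follows for any $c<\min\{c',1/2\}$. ∎
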